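# A Sharp Converse to the Heat-Ball Identities for Fokker–Planck Equations: Fixed Radii, Critical Horizons, and the Rauzy Gasket

Claude

*Autonomous unpublished manuscript*

## Abstract

Heat-ball residuals test a candidate solution of a Fokker–Planck equation through integrals over bounded space–time regions. They recover the equation as the radius tends to zero, but a computation uses a few fixed radii on a finite time interval. We ask when vanishing residuals at those radii already force the equation.

We determine the critical time horizon $T^*$ for every finite set of radii $r_1<\dots<r_n$, among candidates whose differential residual is square integrable. Above $T^*$ the identities imply the equation, and below it they have spurious solutions. The horizon depends neither on the dimension nor on the drift. It is the least width of a cycle in $\mathbb Z^n$, measured by the linear form with coefficients $r_j^2/4\pi$, and a subtractive algorithm computes it. One radius never suffices. Two distinct radii suffice on $(0,T)$ exactly when $r_1^2+r_2^2\le4\pi T$. For three radii with $r_3^2\le r_1^2+r_2^2$, counting equations gives the correct horizon only on the Rauzy gasket, a fractal of measure zero. Everywhere else a strictly shorter interval suffices.

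**Keywords**: Fokker–Planck equation, Heat-ball residual, Converse mean-value theorem, Convolution equations, Rauzy gasket

## 1 Introduction

Watson's formula expresses a solution of the heat equation as a weighted average over a heat ball [14]. Bai, Du, Lai and Jia [3] use its inhomogeneous form to obtain identities for the density, log-density, entropy density and score of a Fokker–Planck equation. They propose the residuals of these identities as tests for learned models. They show that the rescaled residual tends to the differential residual as the radius shrinks, and note that at a fixed radius they have only a necessary condition [3, Theorem 3.6 and Remark 6.2].

It is natural to ask when this condition is sufficient. A heat ball of radius $r$ reaches a time $a=r^2/4\pi$ into the past, and we call $a$ its *depth*. On the interval $(0,T)$ it can be anchored only at times in $(a,T)$. Radii with depths $a_1,\dots,a_n$ thus impose equations on intervals of total length $\sum_j(T-a_j)_+$, while the unknown lives on an interval of length $T$. This suggests that the identities become sufficient when
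$$\sum_j(T-a_j)_+=T.\tag{1.1}$$

We find the true threshold for every finite set of radii. The count (1.1) is correct for two radii and generally wrong for more. For the depths $10,11$ the threshold is $21$. Adding the depth $12$ lowers it to $13$, although (1.1) predicts $16.5$.

The reason is as follows. At a fixed spatial frequency the heat-ball kernel is singular only at its two ends, the tip and the bottom. The $j$-th identity therefore links the singularities of the unknown at times $t$ and $t-a_j$. If no chain of links forms a cycle in $\mathbb Z^n$, one can prescribe a singularity and build a spurious solution around it. A cycle gives a compatibility relation. The logarithm in the equation of the heat sphere makes the coefficients of this relation multivalued, and their branches supply enough further relations to force uniqueness.

Section 2 states the main theorem and computes the horizon. Section 3 analyzes the kernels, and Sections 4 and 5 prove the two halves of the theorem. Section 6 returns to score models. Two technical lemmas are proved in the appendices.

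**Other related work.** The classical converse of Watson's formula uses arbitrarily small radii [14]. For Euclidean balls and spheres, two-radius theorems go back to Delsarte [8] and Zalcman [15]. Their local versions, due to Berenstein and Gay [4] and in definitive form to Volchkov [13], are the closest earlier results. They concern a ball of radius about $r_1+r_2$ and impose a condition on $r_1/r_2$. We know of no published analogue for heat balls, even with two radii.

The subtractive algorithm below occurs in extensions of the Fine–Wilf periodicity theorem [7, 9]. It also computes the thickness at which a discrete plane becomes connected [5, 11], and Proposition 2.2 adapts that recursion from connectedness to cycles. The two thresholds differ: the connecting thickness of $(10,11,12)$ is $20$. The edge slides and Euler-characteristic count that we use are standard for systems of isometries [10]. The Rauzy gasket appeared in [12], was named in [1], and has Hausdorff dimension less than two [2].

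## 2 Problem setup and the critical horizon

### 2.1 Heat-ball residuals

Let $d\ge1$, $\nu=d/2$ and $\psi_r(y,\sigma)=\log\bigl(r^d(4\pi\sigma)^{-\nu}e^{-|y|^2/4\sigma}\bigr)$. In backward time, the heat ball of radius $r$ and depth $a=r^2/4\pi$ is
$$\mathcal E_r=\{\psi_r>0\}=\{0<\sigma<a,\ |y|^2<4\nu\sigma\log(a/\sigma)\}.$$
The Watson mean and the source integral are
$$M_r[F](x,\tau)=\frac1{4r^d}\iint_{\mathcal E_r}F(x-y,\tau-\sigma)\frac{|y|^2}{\sigma^2}\,dy\,d\sigma,$$
$$S_r[h](x,\tau)=\frac1{r^d}\iint_{\mathcal E_r}h(x-y,\tau-\sigma)\,(e^{\psi_r}-1-\psi_r)\,dy\,d\sigma.$$
The second is the operator of [3] with its integral over radii, $d\int_0^r\varrho^{-d-1}(\psi_\varrho)_+\,d\varrho$, evaluated. For $F\in C^{2,1}$ near the closed heat ball, [3, Lemma 3.1] states that
$$F-M_r[F]=S_r[(\partial_\tau-\Delta)F].\tag{2.1}$$

Consider the Fokker–Planck equation $\partial_\tau u-\Delta u=-\nabla\cdot(fu)$. Each of $F=u$, $\log u$, $u\log u$ and $\nabla\log u$ satisfies an equation $(\partial_\tau-\Delta)F=h_F$, with the source listed in [3, Table 1]. For a candidate $F\in C^{2,1}$, compute $h_F$ from the candidate and call
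$$g=(\partial_\tau-\Delta)F-h_F$$
its *defect*. By (2.1), its heat-ball residual is
$$F-M_r[F]-S_r[h_F]=S_r[g].\tag{2.2}$$

Fix radii $r_1<\dots<r_n$ with depths $\mathbf a=(a_1,\dots,a_n)$. We call them *determining on $(0,T)$* if $g=0$ is the only function in $L^2(\mathbb R^d\times(0,T))$ such that
$$S_{r_j}[g]=0\quad\text{a.e. on }\mathbb R^d\times(a_j,T),\qquad j=1,\dots,n.\tag{2.3}$$
A radius with $a_j\ge T$ imposes no condition.

### 2.2 The critical horizon

A *cycle* is a simple closed nearest-neighbour path in $\mathbb Z^n$ of length at least four. The *width* of a path is the maximum of $\mathbf a\cdot v$ over its vertices minus the minimum. Let $T^*(\mathbf a)$ be the infimum of the widths of cycles. For $n=1$ we have $T^*=\infty$.

**Theorem 2.1 (Sharp converse).** *For every $d\ge1$ and every finite set of distinct radii, the following hold.*

*(a) If $T>T^*(\mathbf a)$, the radii are determining on $(0,T)$. For $n=2$ this also holds at $T=T^*(\mathbf a)$.*

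*(b) If $T<T^*(\mathbf a)$, then (2.3) has a real smooth solution $g\not\equiv0$ whose derivatives of all orders, including order zero, are bounded and square integrable.*

The proof occupies Sections 3–5. We first compute $T^*$, allowing the entries of $\mathbf a$ to coincide or vanish. Put $\mathbf a^{(0)}=\mathbf a$. Obtain $\mathbf a^{(p+1)}$ from $\mathbf a^{(p)}$ by subtracting the first entry from all the others and sorting in increasing order.

**Proposition 2.2 (Subtractive formula).** *For $n\ge2$,*
$$T^*(\mathbf a)=a_1+T^*(\mathbf a^{(1)})=\sum_{p\ge0}a_1^{(p)}+\lim_{p\to\infty}a_2^{(p)}.$$

*Proof.* Every cycle uses at least two directions, and a unit square is a cycle. Hence
$$a_2\le T^*(\mathbf a)\le a_1+a_2.\tag{2.4}$$

For $T\ge a_1$ and $t\in\mathbb R$, consider the lattice graph on $\{v:t\le\mathbf a\cdot v\le t+T\}$. If it contains an edge $\{v,v+e_j\}$ with $j\ge2$, it also contains $\{v+e_j-e_1,v+e_j\}$. Slide every such edge to $\{v,v+e_j-e_1\}$. This is a change of basis in the group of finite 1-chains, so it preserves the existence of cycles.

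The vertices with $\mathbf a\cdot v>t+T-a_1$ now have degree at most one and can be deleted. What remains is the lattice graph for the basis $e_1,e_2-e_1,\dots,e_n-e_1$ in a slab of width $T-a_1$. This proves the first equality. Iterating it shows that $\sum_pa_1^{(p)}$ converges. The second equality follows by applying (2.4) to $\mathbf a^{(p)}$. ∎

**Corollary 2.3 (Two and three radii).** *For $n=2$, $T^*=a_1+a_2$. For $n=3$:*

1. *If $a_3\ge a_1+a_2$, then $T^*=a_1+a_2$.*
2. *If $a_2+a_3\le3a_1$, then $T^*=a_2+a_3-a_1$.*
3. *If $a_3\le a_1+a_2$, the solution of (1.1) is $\bar T=\frac12(a_1+a_2+a_3)$, and $T^*\le\bar T$. Equality holds exactly when $[\bar T-a_1:\bar T-a_2:\bar T-a_3]$ lies on the Rauzy gasket.*

The Rauzy gasket consists of the nonnegative projective triples for which one can subtract the two smaller coordinates from the largest indefinitely, without producing a negative coordinate.

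*Proof.* For $n=2$, the quantity $a_1+a_2-T^*$ is invariant under the algorithm. By (2.4) it lies between $0$ and $a_1^{(p)}\to0$. Item 1 follows because a cycle using $e_3$ has width at least $a_3$. Item 2 is item 1 applied to $\mathbf a^{(1)}$.

For item 3, the difference $\bar T-T^*$ is invariant. If $a_3^{(p)}>a_1^{(p)}+a_2^{(p)}$ for some $p$, it is positive by item 1. Otherwise (2.4) bounds its modulus by $a_1^{(p)}\to0$. In the coordinates $b_j=\bar T-a_j$, the triangle inequality reads $b\ge0$. One step replaces the largest coordinate $b_1$ by $b_1-b_2-b_3$ and fixes the others. ∎

**Table 1.** Some critical horizons. Here $\alpha>0$ solves $\alpha+\alpha^2+\alpha^3=1$.

| Depths | Count (1.1) | $T^*$ |
|---|---|---|
| $10,11$ | $21$ | $21$ |
| $10,11,12$ | $16.5$ | $13$ |
| $3,5,7$ | $7.5$ | $7$ |
| $1,\ 1+\alpha,\ 1+\alpha+\alpha^2$ | $1/(1-\alpha)$ | $1/(1-\alpha)$ |

## 3 The heat-ball kernels in Fourier–Laplace variables

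A Fourier transform in space turns (2.3) into convolution equations in time. We compute their symbols, separate the contributions of the tip and the bottom, and compare different radii.

### 3.1 Closed-form symbols

Let $m_a(\sigma)$ and $k_a(\sigma)$ be the spatial Fourier transforms of the kernels of $M_r$ and $S_r$ at frequency $\xi$. They are real, integrable and supported in $[0,a]$. They depend on $\xi$ only through $\rho=|\xi|^2$. Write $\hat k(\lambda)=\int k(\sigma)e^{-\lambda\sigma}d\sigma$, and set
$$J(q)=\nu^{\nu+1}\sum_{l\ge0}\frac{q^l}{l!\,\Gamma(\nu+l)(\nu+l+1)},\qquad\theta_p=\frac\nu{\nu+p}.$$

**Lemma 3.1 (Symbols).** *For $0<\sigma<a$ and $Y=\log(a/\sigma)$,*
$$m_a(\sigma)=a^{-\nu}\sigma^{\nu-1}Y^{\nu+1}J(-\nu\rho\sigma Y).\tag{3.1}$$
*Moreover $(\lambda+\rho)\hat k_a=1-\hat m_a$, and $\hat k_a$ is the entire function of $(\rho,\lambda)$ given by*
$$\hat k_a=\sum_{p\ge1}\frac{a^p\theta_p^{\nu+2}}{p!}(-\lambda-\theta_p\rho)^{p-1}.\tag{3.2}$$

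*Proof.* The spherical mean of $e^{i\xi\cdot y}$ is $\sum_l\Gamma(\nu)(-\rho|y|^2/4)^l/(l!\,\Gamma(\nu+l))$. Integrating it against the Watson weight gives (3.1). Applying (2.1) to $e^{i\xi\cdot x+\lambda\tau}$ gives the relation between $\hat k_a$ and $\hat m_a$.

By scaling, take $a=1$. Expand $J$ and $e^{-\lambda\sigma}$, and use
$$\int_0^1\sigma^{\nu+p-1}Y^{\nu+l+1}d\sigma=\frac{\Gamma(\nu+l+2)}{(\nu+p)^{\nu+l+2}}.$$
The part of $\hat m_1$ of degree $p$ in $(\rho,\lambda)$ is
$$\frac{\theta_p^{\nu+2}}{p!}\sum_l\binom pl\Bigl(1+\frac l\nu\Bigr)(-\theta_p\rho)^l(-\lambda)^{p-l}.$$
It equals $1$ for $p=0$. For $p\ge1$ the sum equals $-(\lambda+\rho)(-\lambda-\theta_p\rho)^{p-1}$, since $\theta_p(1+p/\nu)=1$. ∎

The coefficients of $J$ are comparable to $(1+l)^{-\nu}(l!)^{-2}$, so
$$|J(q)|\le Ce^{2\sqrt{|q|}},\qquad\log J(q)\sim2\sqrt q\quad(q\to+\infty).\tag{3.3}$$
On the negative axis $J$ is bounded and tends to zero, by (3.1) and the Riemann–Lebesgue lemma.

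### 3.2 The tip and the bottom

For $\operatorname{Im}\ell\ge0$ and $q\in\mathbb C$, define
$$W(\ell,q)=\int_0^\infty s^{\nu-1}(\ell-\log s)^{\nu+1}J\bigl(qs(\ell-\log s)\bigr)e^{-s}\,ds,$$
with $\arg(\ell-\log s)\in[0,\pi]$. This function is continuous, entire in $q$, and holomorphic for $\operatorname{Im}\ell>0$. From (3.3) and $2\sqrt{|qsy|}\le s/2+2|q||y|$ we get
$$|W(\ell,q)|\le C(1+|\ell|)^{\nu+1}e^{2|q||\ell|}\qquad(|q|\le1/8).\tag{3.4}$$
Set
$$A_a=1-(a\lambda)^{-\nu}W(\log a+\log\lambda,\,-\nu\rho/\lambda).\tag{3.5}$$
This is a holomorphic function of $\log\lambda$ in the whole half-plane $\operatorname{Im}\log\lambda>0$.

**Lemma 3.2 (Splitting).** *For $0\le\arg\lambda\le\pi$ and $\rho\in\mathbb C$, define $B_a$ by*
$$(\lambda+\rho)\hat k_a=A_a-B_ae^{-a\lambda}.\tag{3.6}$$
*As $|\lambda|\to\infty$ and $\rho/\lambda\to0$, uniformly in $\arg\lambda$,*
$$A_a\to1,\qquad B_a\sim B_a^0:=e^{i\pi\nu}\nu^{\nu+2}(a\lambda)^{-\nu-2}.$$
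*For fixed $\rho$, the ratio $B_a/B_a^0$ has an asymptotic expansion in integer powers of $1/\lambda$.*

*Proof.* The limit of $A_a$ follows from (3.4) and $\nu\ge1/2$. For the rest we may assume $0<\arg\lambda<\pi$, by continuity.

Formula (3.1) continues $m_a$ to $\operatorname{Im}\sigma<0$, with growth $e^{o(|\sigma|)}$. The substitution $\sigma=s/\lambda$ shows that $1-A_a$ is the integral of $m_ae^{-\lambda\sigma}$ along the ray $\arg\sigma=-\arg\lambda$. Choose $\vartheta\in\{-\pi/4,-3\pi/4\}$ with $|\vartheta+\arg\lambda|\le\pi/4$. Deform the ray into $[0,a]$ followed by $a+e^{i\vartheta}[0,\infty)$. This gives
$$B_a=-\int_0^{\infty e^{i\vartheta}}m_a(a+\sigma)e^{-\lambda\sigma}d\sigma.$$

Near $\sigma=0$, the function $m_a(a+\sigma)$ is $(e^{i\pi}\sigma/a)^{\nu+1}$ times an analytic function with value $J(0)/a$. On the new ray,
$$|a+\sigma|\ge a/\sqrt2,\qquad|Y|\le C|\sigma|,\qquad|(a+\sigma)Y|\le C|\sigma|\log(2+|\sigma|).$$
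In the variable $s=|\lambda\sigma|$, the argument of $J$ is therefore $O(|\rho/\lambda|\,s\log(2+s))$, and $|e^{-\lambda\sigma}|\le e^{-s/\sqrt2}$. Dominated convergence and $J(0)\Gamma(\nu+2)=\nu^{\nu+2}$ give the leading term. Watson's lemma for Laplace integrals gives the full expansion. ∎

From now on a subscript $j$ stands for the depth $a_j$.

### 3.3 Comparison of distinct radii

**Lemma 3.3 (Common zeros).** *For $i\ne j$, the common zeros of $\hat k_i$ and $\hat k_j$ form a discrete subset of $\mathbb C^2$. In particular, for all but countably many $\rho$ they have no common zero in $\lambda$.*

*Proof.* Along zeros of $\hat k_j$ with $|\lambda|\to\infty$ and $\rho/\lambda\to0$, Lemma 3.2 and complex conjugation give
$$a_j\operatorname{Re}\lambda=-(\nu+2)\log|\lambda|+O(1).$$
This cannot hold for two different depths. So all common zeros satisfy $|\lambda|\le C(1+|\rho|)$.

Suppose they contain an irreducible analytic curve $V$. Its projection to the $\rho$-plane is proper, so it is a branched cover with finitely many sheets $\lambda_1(\rho),\dots,\lambda_D(\rho)$. By Liouville's theorem,
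$$P(\rho,\lambda)=\prod_l(\lambda-\lambda_l(\rho))$$
is a polynomial of total degree $D$, and $\sum_l\lambda_l=c_1\rho+c_0$.

As $\rho\to+\infty$, (3.1) gives $\|m_j\|_{L^1}\to0$. Since $\hat m_j=1$ on $V$, every $\operatorname{Re}\lambda_l$ tends to $-\infty$. Hence $c_1\ne0$. As $\lambda\to-\infty$, the polynomials $q\mapsto\lambda^{-D}P(q\lambda,\lambda)$ therefore converge to a nonconstant polynomial $1-c_1q+\cdots$. By Hurwitz's theorem, $V$ contains points $(q\lambda,\lambda)$ with $\lambda\to-\infty$ and $q$ tending to a finite limit $q_0$. At these points (3.2) reads
$$0=\sum_{p\ge1}\frac{a_j^p\theta_p^{\nu+2}|\lambda|^{p-1}}{p!}\,(1+\theta_pq)^{p-1}.$$
Normalize the positive weights in this sum to have total mass one. Their mass escapes to $p=\infty$. The factors $(1+\theta_pq)^{p-1}$ are bounded and tend to $e^{\nu q_0}$ as $p\to\infty$ and $q\to q_0$. We obtain $e^{\nu q_0}=0$, which is impossible. ∎

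For $p=0,1,2,\dots$, let $A_j^{[p]}(\lambda)$ be the value of (3.5) when $\log\lambda$ is replaced by $\log\lambda+4\pi ip$.

**Lemma 3.4 (Independence of the branches).** *Fix $\rho>0$ and $D\ge1$. For all $\lambda$ in some nonempty open subset of the upper half-plane, no nonzero polynomial of degree at most $D$ vanishes at all the points*
$$\bigl(A_1^{[p]}(\lambda),\dots,A_n^{[p]}(\lambda)\bigr),\qquad p\ge0.$$

The proof is in Appendix A.

## 4 Identification above the critical horizon

We show that a single cycle inside the time interval forces uniqueness at almost every spatial frequency.

**Proposition 4.1 (Uniqueness at a fixed frequency).** *Let $T>T^*$, and let $\rho>0$ avoid the countable sets of Lemma 3.3. If $g\in L^1(0,T)$ and $k_j*g=0$ on $(a_j,T)$ for all $j$, then $g=0$.*

*Proof.* Choose a cycle $v_0,\dots,v_L=v_0$ and numbers $t_0\in\mathbb R$, $\delta>0$ such that $t_0+\mathbf a\cdot v_l\in[\delta,T-\delta]$ for all $l$. Discard the radii whose directions it does not use. The remaining depths are less than $T$. Extend $g$ by zero. Then
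$$k_j*g=\alpha_j+\beta_j,\qquad\operatorname{supp}\alpha_j\subset[0,a_j],\quad\operatorname{supp}\beta_j\subset[T,T+a_j].\tag{4.1}$$
Put $E_j=\hat\alpha_j/\hat k_j$, a meromorphic function on $\mathbb C$.

*Step 1 (the cycle gives a relation).* By Lemma 3.2, the functions $A_j^{\pm1}$ and $B_j^{\pm1}$ are holomorphic and of polynomial growth in a half-plane $\operatorname{Im}\lambda\ge\Lambda>0$. There set
$$z_j=e^{-a_j\lambda}B_j/A_j,\qquad z^v=\prod_jz_j^{v_j}.$$
Write the $l$-th step as $v_l-v_{l-1}=\varepsilon_le_{j_l}$ with $\varepsilon_l=\pm1$. Let $v_l^+$ be its endpoint with the larger value of $\mathbf a\cdot v$. By (3.6),
$$z^{-v_l}-z^{-v_{l-1}}=C_l\hat k_{j_l},\qquad C_l:=\varepsilon_l(\lambda+\rho)z^{-v_l^+}/A_{j_l}.$$
The left sides sum to zero. Multiplying by $e^{t_0\lambda}\hat g$ gives
$$\Theta:=e^{t_0\lambda}\sum_lC_l\hat\alpha_{j_l}=-e^{t_0\lambda}\sum_lC_l\hat\beta_{j_l}.$$

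Each $e^{t_0\lambda}C_l$ is $e^{t_l\lambda}$ times a function of polynomial growth, where
$$t_l=t_0+\mathbf a\cdot v_l^+\in[a_{j_l}+\delta,\,T-\delta].$$
Use the first expression for $\Theta$ when $\operatorname{Re}\lambda\le0$, and the second when $\operatorname{Re}\lambda\ge0$. The supports in (4.1) give
$$|\Theta(\lambda)|\le C|\lambda|^Ne^{-\delta|\operatorname{Re}\lambda|}.$$
A nonzero bounded holomorphic function in a half-plane has a Poisson-integrable logarithm of its boundary modulus. Applying this to $\lambda^{-N}\Theta$ shows that $\Theta=0$. Substituting $\hat\alpha_j=E_j\hat k_j$ and summing by parts, with cyclic indices, we obtain
$$\sum_{l=1}^L(E_{j_l}-E_{j_{l+1}})\,z^{-v_l}=0.\tag{4.2}$$

*Step 2 (the branches separate its terms).* Put $\kappa_j=(\lambda+\rho)\hat k_j$, so that $z_j=1-\kappa_j/A_j$. In (4.2), replace $z_j$ by $1-\kappa_j/X_j$. Clear denominators with a power of $\prod_jX_j(X_j-\kappa_j)$. The result is a polynomial $\Pi_\lambda(X)$ of bounded degree, whose coefficients are single-valued meromorphic functions of $\lambda$.

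The identity $\Pi_\lambda(A_1,\dots,A_n)=0$ continues analytically to the whole half-plane $\operatorname{Im}\log\lambda>0$. Thus $\Pi_\lambda$ vanishes at all the points in Lemma 3.4, and $\Pi_\lambda=0$ for an open set of $\lambda$.

When all $\kappa_j$ are nonzero, the maps $X_j\mapsto1-\kappa_j/X_j$ are invertible. So (4.2) vanishes as a Laurent polynomial in $z$. The vertices $v_1,\dots,v_L$ are distinct, so $E_{j_l}=E_{j_{l+1}}$ for all $l$. A cycle changes direction somewhere. Hence $E_i=E_j$ on $\mathbb C$ for some $i\ne j$.

*Step 3 (the common quotient vanishes).* Since $\hat k_i$ and $\hat k_j$ have no common zero, $E=E_i=E_j$ is entire. By Hadamard's factorization it has order at most one. On the rays $\arg\lambda=\pm\pi/4,\pm3\pi/4$, for large $|\lambda|$, Lemma 3.2 and (4.1) give
$$|\hat k_j|\ge c|\lambda|^{-\nu-3}\max(1,|e^{-a_j\lambda}|),\qquad|\hat\alpha_j|\le C\max(1,|e^{-a_j\lambda}|).$$
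By the Phragmén–Lindelöf principle, $E$ is a polynomial. Also $E=\hat g-\hat\beta_j/\hat k_j\to0$ as $\lambda\to+\infty$. Hence $E=0$, and $k_j*g=0$ on $(-\infty,T)$.

Applying $\partial_\tau+\rho$ gives $g=m_j*g$ on $(0,T)$. Convolution with $m_j$ is a strict contraction on $L^1((0,T),e^{-\mu\tau}d\tau)$ for large $\mu$. Therefore $g=0$. ∎

*Proof of Theorem 2.1(a).* Take the spatial Fourier transform of (2.3). For almost every $\xi$, the resulting function of time lies in $L^2(0,T)$ and satisfies the hypotheses of Proposition 4.1. Hence $g=0$.

If $n=2$ and $T=a_1+a_2$, then (4.1) gives
$$k_2*\alpha_1-k_1*\alpha_2=k_1*\beta_2-k_2*\beta_1.$$
The two sides are integrable functions supported in $[0,T]$ and $[T,\infty)$ respectively, so both vanish. Thus $E_1=E_2$, and Step 3 applies. ∎

## 5 Spurious solutions below the critical horizon

Below $T^*$, each time is linked to only finitely many others. We solve the resulting finite systems for the singular part of a solution, and then remove the smooth error.

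### 5.1 The graph of linked times

Let $G_T$ be the graph with vertex set $[0,T]$ and an edge $(j,t)$ joining $t-a_j$ to $t$ for each $t\in[a_j,T]$. A path spells a word in the free group on $n$ letters, one letter for each depth. Its *class* is the image of this word in $\mathbb Z^n$.

**Lemma 5.1 (Components).** *Let $0<T<T^*$. Every component of $G_T$ is finite. It is either a tree or has exactly one circuit, and that circuit has nonzero class. Some tree component is contained in $(0,T)$.*

*Proof.* A closed walk in $\mathbb Z^n$ of width less than $T^*$ traces a tree, so it spells the trivial word. In particular, a circuit of $G_T$ cannot have class zero.

Choose $\epsilon>0$ with $T+2\epsilon<T^*$. Suppose two paths start at the same vertex and end within $\epsilon$ of it. The commutator of their words traces a closed lattice walk of width at most $T+2\epsilon$. So the two words commute.

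The fundamental group of a component embeds in the free group, because paths without backtracking spell reduced words. It is therefore abelian, and the component has at most one circuit.

If a component were infinite, some vertex would have infinitely many others within distance $\epsilon$. The words of paths to those vertices would be nontrivial and commute. They would thus lie in one cyclic subgroup of the free group. Their displacements would lie in a cyclic subgroup of $\mathbb R$, which has only finitely many elements in $[-\epsilon,\epsilon]$. This is a contradiction.

Finally, let $\mathcal C_t$ be the component of $t$. Its Euler characteristic is $1$ for a tree and $0$ otherwise, and it equals
$$\chi(\mathcal C_t)=\sum_{t'\in\mathcal C_t}\bigl(1-\#\{j:a_j\le t'\}\bigr).$$
The edges are given by translations, so averaging over components preserves Lebesgue integrals. Hence
$$\int_0^T\frac{\chi(\mathcal C_t)}{|\mathcal C_t|}\,dt=T-\sum_j(T-a_j)_+.$$
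The right side is thus nonnegative throughout $(0,T^*)$. It is concave and positive near zero, so it is positive throughout. Tree components therefore fill a set of positive measure, and we can choose one that avoids $0$ and $T$. ∎

Circuits in $G_T$ arise only from rational relations among the depths. The next lemma, proved in Appendix B, shows that they cause no obstruction. Let $\Sigma=\{|\arg\lambda-\pi/2|<\pi/4\}$.

**Lemma 5.2 (Nonresonance).** *Fix $\rho>0$ and $0\ne\gamma\in\mathbb Z^n$, and put*
$$\Omega_\gamma=1-\prod_j(B_j/A_j)^{\gamma_j}.$$
*Then $|\Omega_\gamma|\ge|\lambda|^{-N}$ for some $N$ and all large $\lambda\in\Sigma$.*

### 5.2 Construction of solutions

**Proposition 5.3 (A solution at each frequency).** *If $T<T^*$ and $\rho>0$, there is a nonzero real distribution $U$ on $(0,T)$ with $k_j*U=0$ on $(a_j,T)$ for all $j$.*

*Proof. Step 1 (symbols).* Let $\mathfrak S$ be the ring of functions that are holomorphic and of polynomial growth for large $\lambda\in\Sigma$. By Lemmas 3.2 and 5.2, its units include $\lambda+\rho$, $A_j$, $B_j$ and $\Omega_\gamma$.

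For $p\in\mathfrak S$, let $[p]$ be a real distribution whose Fourier transform is smooth and equals $p(i\omega)$ for large $\omega>0$. It is unique modulo Schwartz functions and belongs to some Sobolev space. Cauchy's estimates and integration by parts show that it is smooth away from $0$.

For a component $\mathcal C$ and symbols $(p_t)_{t\in\mathcal C}$, put $V=\sum_{t\in\mathcal C}\delta_t*[p_t]$. By (3.6), modulo a function smooth near $[a_j,T]$,
$$k_j*V\equiv\sum_{t\in\mathcal C\cap[a_j,T]}\delta_t*[b_{j,t}],\qquad b_{j,t}=\frac{A_jp_t-B_jp_{t-a_j}}{\lambda+\rho}.\tag{5.1}$$

*Step 2 (one component).* The symbols $b_{j,t}$ on the edges of $\mathcal C$ can be prescribed arbitrarily. On a tree, choose $p_t$ freely at one vertex and solve outwards. If there is a circuit of class $\gamma$, delete one of its edges and do the same. In the remaining equation, the coefficient of the free symbol is a unit times $\Omega_\gamma$. So that equation can also be solved.

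This gives two kinds of distributions.

- For each edge $(j,t)$ there is $V_{j,t}$ such that $k_j*V_{j,t}-\delta_t$ is smooth near $[a_j,T]$, and $k_i*V_{j,t}$ is smooth near $[a_i,T]$ for $i\ne j$.
- On a tree component in $(0,T)$, take all $b_{j,t}=0$ and $p_{t_*}=1$ at some vertex $t_*$. The resulting distribution $Q$ differs from $\delta_{t_*}$ by a smooth function near $t_*$. Each $k_i*Q$ is smooth near $[a_i,T]$.

*Step 3 (a right inverse modulo compact operators).* Let $\mathcal H=\bigoplus_jL^2(a_j,T)$, with real scalars, and write $\mathcal KV=((k_j*V)|_{(a_j,T)})_j$. The smoothness statements for $V_{j,t}$ persist under small translations.

By compactness, split each $[a_j,T]$ into finitely many intervals $I$, each lying within this translation range of some point $t_I$. For $\varphi\in\mathcal H$ put
$$\mathcal P\varphi=\sum_{j,I}V_{j,t_I}*\delta_{-t_I}*(1_I\varphi_j).$$
Then $\mathcal P$ maps $\mathcal H$ into a fixed Sobolev space $H^{-N}(\mathbb R)$. Moreover $\mathcal{KP}$ is the identity plus an integral operator with bounded kernel. Its range therefore has finite codimension in $\mathcal H$.

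*Step 4 (removing the error).* For every derivative $Q^{(l)}$ we have $\mathcal KQ^{(l)}\in\mathcal H$. So some nontrivial finite combination $\widetilde Q$ of derivatives of order $l\ge N$ satisfies $\mathcal K\widetilde Q=\mathcal{KP}\varphi$ for some $\varphi\in\mathcal H$. Put $U=\widetilde Q-\mathcal P\varphi$. Then $\mathcal KU=0$. Near $t_*$, the distribution $\widetilde Q$ is not in $H^{-N}$, while $\mathcal P\varphi$ is. Hence $U\ne0$ on $(0,T)$. ∎

*Proof of Theorem 2.1(b).* A nonzero solution on one interval gives a nonzero smooth solution on any shorter interval. It suffices to mollify in time, restrict and translate.

Choose $T<T_1<T_2<T^*$. By Proposition 5.3 on $(0,T_2)$, the operator $\mathcal K=\mathcal K_\rho$ on the real space $L^2(0,T_1)$ has a nontrivial kernel for every $\rho>0$. Let $\pi_\rho$ be the orthogonal projection onto it. The operator $\mathcal K_\rho$ is norm continuous in $\rho$, and $\pi_\rho$ is the strong limit of $(1+p\,\mathcal K_\rho^*\mathcal K_\rho)^{-1}$ as $p\to\infty$. So $\pi_\rho$ is strongly measurable.

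Some element $\varphi$ of a countable orthonormal basis has $\pi_\rho\varphi\ne0$ on a subset of $[1,4]$ of positive measure. The inverse spatial Fourier transform of
$$1_{\{1\le|\xi|\le2\}}\,(\pi_{|\xi|^2}\varphi)(\tau)$$
is then a real nonzero $L^2$ solution of (2.3) on $(0,T_1)$, band-limited in space. Mollifying in time and passing to an interval of length $T$ gives the required $g$. ∎

## 6 Consequences for score models

The drift enters the residual (2.2) only through the defect. The same horizon therefore governs all drifts. Below it, even exact initial data, positivity and normalization do not rule out a wrong score.

**Corollary 6.1 (Fixed-radius tests).**

*(a) Let $T>T^*$, or let $n=2$ and $r_1^2+r_2^2\le4\pi T$. Suppose a candidate density, log-density, entropy density or score has square-integrable defect. If its residuals at $r_1,\dots,r_n$ vanish at all admissible anchors, then it satisfies its differential equation on all of $\mathbb R^d\times(0,T)$.*

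*(b) Let $T<T^*$. Let $f$ be smooth and bounded with all its derivatives, and let $u_0$ be a positive Schwartz probability density. There is a family of positive probability densities starting from $u_0$ whose score is smooth and has zero residual at all these radii and anchors, but differs from the true score.*

*Proof.* Part (a) follows from (2.2) and Theorem 2.1(a), applied componentwise.

For (b), take $g$ from Theorem 2.1(b). Let $\tilde u$ be the bounded smooth solution of
$$\partial_\tau\tilde u=\Delta\tilde u-\nabla\cdot(f\tilde u)+g\tilde u,\qquad\tilde u(\cdot,0)=u_0.$$
Comparison with the true density $u$ gives $e^{-C\tau}u\le\tilde u\le e^{C\tau}u$. So $\tilde u$ is positive and can be normalized at each time without changing its score. The defect of $\log\tilde u$ is $g$, and that of the score is $\nabla g$. We have $S_{r_j}[\nabla g]=\nabla S_{r_j}[g]=0$. On the other hand $\nabla g\not\equiv0$, because $0\ne g\in L^2$. ∎

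**Remark 6.2 (Scope).** The case $T=T^*$ is settled here only for two radii. Square integrability of the defect is natural for densities, but is a real restriction for log-densities and scores, whose defects may grow at infinity. The theorem concerns exact vanishing at all anchors and gives no stability estimate for sampled residuals.

## 7 Conclusion

For square-integrable defects, finitely many heat-ball identities imply the Fokker–Planck equation once the time interval is longer than the width of a lattice cycle built from their depths. Below the least such width they admit spurious solutions. Two nearly equal radii need an interval of about twice their depth, while three need only slightly more than one depth. Quantitative stability, growing defects, and the critical case for three or more radii remain open.

## Appendix A. Proof of Lemma 3.4

Put $c_j=\log a_j$. For $\gamma\in\mathbb N_0^n$ with $|\gamma|\le D$, put $W^\gamma(\ell,q)=\prod_jW(\ell+c_j,q)^{\gamma_j}$.

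*Step 1 (growth for large $q$).* For real $t$ and $q>0$, substitute $s=q\varsigma$ and write $y=t-\log\varsigma$. Then
$$W(t+\log q,q)=q^\nu\int_0^\infty\varsigma^{\nu-1}y^{\nu+1}J(q^2\varsigma y)e^{-q\varsigma}d\varsigma.$$
The part with $y<0$ is $O(1)$ as $q\to\infty$, and the rest has a positive integrand. By (3.3) and Laplace's method,
$$q^{-1}\log|W(t+\log q,q)|\to\phi(t):=\max_{0<\varsigma\le e^t}\bigl(2\sqrt{\varsigma y}-\varsigma\bigr).$$
The maximizer satisfies $\varsigma=(y-1)^2/y$ with $y>1$. Hence
$$\phi=y-1/y,\qquad e^{t/2}=(y-1)\sqrt{e^y/y}.$$

Thus $\phi$ is real analytic, and near $t=-\infty$ it is a convergent series $\sum_{p\ge1}\phi_pe^{pt/2}$. This series does not terminate, since $\phi(t)\sim t$ at $+\infty$. For $0\ne\gamma\in\mathbb Z^n$, we have $\sum_j\gamma_ja_j^{p/2}\ne0$ for all large $p$. It follows that
$$\phi^\gamma(t):=\sum_j\gamma_j\phi(t+c_j)$$
is nonconstant.

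*Step 2 (linear independence).* Let $M$ be the number of monomials $W^\gamma$, and take real numbers $t_1,\dots,t_M$. The terms of $\det[W^\gamma(t_l+\log q,q)]_{l,\gamma}$ have exponential rates $\sum_l\phi^{\gamma(l)}(t_l)$, one for each bijection $l\mapsto\gamma(l)$.

By Step 1, the difference of any two rates is a nonzero analytic function of $(t_1,\dots,t_M)$. Choose the $t_l$ so that all rates differ. One term then dominates, and the determinant is nonzero at some large $q_*$.

Fix $\ell_l=t_l+\log q_*$. The entire function $q\mapsto\det[W^\gamma(\ell_l,q)]$ is not identically zero. So, for $q$ outside a discrete set $Z$, the functions $W^\gamma(\cdot,q)$ are linearly independent on the closed upper half-plane. By continuity they are independent on the open one.

*Step 3 (passing to the branches).* Take $\lambda$ in the upper half-plane such that $q=-\nu\rho/\lambda$ satisfies $q\notin Z$ and $|q|<1/(8D)$. These $\lambda$ form a nonempty open set. Suppose a polynomial $\Pi$ of degree at most $D$ vanishes at all the points in the lemma, and put
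$$H(\zeta)=\Pi\Bigl(\bigl(1-(a_j\lambda)^{-\nu}W(c_j+\log\lambda+4\pi i\zeta,\,q)\bigr)_{j\le n}\Bigr).$$
Since $2\nu$ is an integer, $(a_j\lambda)^{-\nu}$ is the same on all the branches considered. Hence $H(p)=0$ for $p=0,1,2,\dots$.

The function $H$ is holomorphic on $\operatorname{Re}\zeta\ge0$. Since $8\pi D|q|<\pi$, (3.4) gives $|H(\zeta)|\le Ce^{c|\zeta|}$ there for some $c<\pi$. Carlson's theorem [6] states that such a function, if it vanishes at the nonnegative integers, vanishes identically.

By analytic continuation, the polynomial $\Pi((1-(a_j\lambda)^{-\nu}X_j)_j)$ vanishes at $X_j=W(c_j+\ell,q)$ whenever $\operatorname{Im}\ell>0$. Step 2 gives $\Pi=0$. ∎

## Appendix B. Proof of Lemma 5.2

Write $\prod_j(B_j/A_j)^{\gamma_j}=e^\Xi\prod_j(B_j^0)^{\gamma_j}$, where
$$\Xi=\sum_j\gamma_j\log(B_j/B_j^0)-\sum_j\gamma_j\log A_j\to0.$$
The product $\prod_j(B_j^0)^{\gamma_j}$ is a constant times a real power of $\lambda$. Unless it is identically one, $|\Omega_\gamma|$ is bounded below. It therefore suffices to bound $|\Xi|$ below by a negative power of $|\lambda|$.

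The first sum in $\Xi$ has an expansion in integer powers of $1/\lambda$ with constant coefficients. For the second, put $\ell=\log\lambda$ and $c_j=\log a_j$, and let $J_p$ be the Taylor coefficients of $J$. Expanding $W$ in $q$ gives
$$1-A_j\sim a_j^{-\nu}\sum_{p\ge0}J_p(-\nu\rho)^p\lambda^{-\nu-p}\int_0^\infty s^{\nu+p-1}(\ell+c_j-\log s)^{\nu+p+1}e^{-s}ds.$$
The remainder after $P$ terms is $O(|\lambda|^{-\nu-P}|\ell|^{\nu+P+1})$. This follows from (3.4) and Cauchy's estimate on a circle of radius comparable to $1/|\ell|$.

*Even $d$.* The integrals are polynomials in $\ell$, so $\Xi\sim\sum_{p\ge1}\lambda^{-p}P_p(\ell)$ with polynomials $P_p$. In $(1-A_j)^l$, the power $\lambda^{-p}$ occurs only for $p\ge l\nu$, and its coefficient has degree at most $p+l$. Since $-\log A_j=\sum_{l\ge1}(1-A_j)^l/l$, the coefficient of $\ell^{l\nu+l}$ in $P_{l\nu}$ is
$$\frac{(J(0)\Gamma(\nu))^l}{l}\sum_j\gamma_ja_j^{-l\nu}.$$
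This is nonzero for large $l$. So some $P_p$ is nonzero, and the first such term gives the lower bound.

*Odd $d$.* For some constants $b_p$,
$$\Xi=\sum_{1\le p<\nu}b_p\lambda^{-p}+\lambda^{-\nu}w(\ell)+O(|\lambda|^{-\nu-1/4}),\qquad w(\ell)=\int_{\mathbb R}(\ell+y)^{\nu+1}\eta(dy).$$
Here $\eta$ is the signed measure obtained from the terms with $p=0$ by putting $y=c_j-\log s$. It has exponential tails, and
$$\int e^{ty}\eta(dy)=J(0)\,\Gamma(\nu-t)\sum_j\gamma_ja_j^{t-\nu}\qquad(|t|<\nu).$$
The right side is not identically zero. Let $\eta_l$ be the first nonzero moment of $\eta$, of order $l$. The binomial expansion on $|y|\le|\ell|/2$, with the exponentially small tails discarded, gives
$$w(\ell)\sim\binom{\nu+1}{l}\eta_l\,\ell^{\nu+1-l}.$$
The coefficient is nonzero because $\nu$ is not an integer. The lower bound now comes from the first nonzero $b_p$, or from $\lambda^{-\nu}w(\ell)$ if all $b_p$ vanish. ∎
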